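# Semi-Federated Learning with Mixup Uploads: Minimax Optimality Gap and an Order-Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—In semi-federated learning (SemiFL), devices send the base station gradients of some samples and noisy mixtures of others. Each mixture combines two samples with different labels. The existing convergence analysis treats these mixtures as clean data, and we determine what they are actually worth. We consider smooth, strongly convex objectives with bounded data and with gradients that are Lipschitz in the data. Given $n_f$ local pairs of samples and $n_c$ uploads made from fresh pairs, the minimax optimality gap is of order
$$\int_0^1\frac{h\,dh}{1+n_f+n_c\Pi(h)} .$$
Here $\Pi(h)$ is the probability that the noise level and the smaller mixing weight are both at most $h$. If local samples are used only through their own losses, as in SemiFL, no transceiver or server algorithm beats the better of the federated and centralized parts by more than a constant factor. Reporting gradient differences removes this barrier and can square the gap. The lower bounds require logarithmic data dimension. The matching upper bounds hold in every dimension. They assume a symmetric mixing law, no dominant label, undistorted labels and ratios, error-free links, and a number of rounds at least the condition number times a logarithm. Under these conditions, noise-free $\mathrm{Beta}(\alpha,\alpha)$ uploads alone retain the clean-data rate $1/n_c$ exactly when $\alpha<2$.

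**Index Terms**—Semi-federated learning, mixup, minimax lower bound, convergence analysis.

## I. Introduction

Federated learning (FL) leaves most of the computing power of the base station (BS) idle. The SemiFL framework of Zheng *et al.* [1] uses this power for centralized learning (CL) on uploaded data. To protect the uploads, a device applies mixup [2]: it blends each sample with one of a different label, using a random ratio, and then adds Gaussian noise. Related mechanisms appear in [3], [4].

The analysis in [1] bounds the optimality gap and places the bound for SemiFL between those for CL and FL. However, it evaluates the CL gradient on the original samples, which the BS never receives. This leaves a first question: *how small can the gap be when the BS holds only noisy mixtures?*

Training directly on mixtures changes the objective [5] and can fail to minimize the original loss [6]. Such results concern one training rule and do not limit a BS that tries to undo the mixing. Belomestny [7] undid it for scalar densities and a fixed ratio, using an alternating infinite product of characteristic functions. His rates depend on the decay of those functions. Daras *et al.* [8] obtained minimax rates for combining clean and Gaussian-corrupted samples from a finite Gaussian mixture. To our knowledge, no matching bounds are known for convex learning from mixup samples of an arbitrary bounded distribution. This leads to a second question: *can the mixing be undone at the optimal rate, at no cost in the dimension?*

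There are two difficulties. The corruption is drawn from the unknown data distribution, so the BS cannot simulate it. Moreover, the uploads have different qualities, so a tight lower bound must hide information at all scales simultaneously.

### A. Contributions and Organization

Our results hold in the model of Section II.

- We prove a lower bound for all protocols, valid when the data dimension is at least logarithmic in the sample size. We prove a stronger one for protocols that use local samples only through their own losses. The construction nests soft-covering codebooks [9] at geometrically decreasing scales.
- We match both bounds up to universal constants, given error-free links, undistorted labels and ratios, and enough rounds. The main step chains uploads together so that the unknown corruption becomes one that the BS can sample. We then apply multilevel Monte Carlo [10] with a random depth [11].
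- We evaluate the gap for Dirichlet mixing. It has a phase transition at $\alpha=2$. In one regime, changing the local report improves the gap from order $1/n_f$ to order $1/n_f^2$.

Section II gives the model, Section III the lower bounds, and Section IV the algorithm. Section V treats Dirichlet mixing, and Section VI concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is an indicator. We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if this holds in both directions. $C_0$ is a sufficiently large universal constant.

## II. System Model

### A. SemiFL Framework with Mixup Uploads

A sample $(x,y)$ has a feature $x\in\mathbb R^d$ with $\|x\|\le1$ and a label $y$ from a finite set. Samples follow an unknown distribution $P$ under which no label has probability above $0.9$. The goal is to minimize
$$F(w)=\mathbb E_P f(w;x,y),\qquad w\in\mathbb R^Q,$$
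where the loss $f$ is known and is defined for all $x\in\mathbb R^d$. For example, $P$ may be uniform on a training set. (The analysis in [1] uses the empirical loss of the collected samples instead.) The *gap* of an output $\hat w$ is $\mathbb E[F(\hat w)-F(w^*)]$, where $w^*$ minimizes $F$.

A *pair* consists of an anchor $(x,y)\sim P$ and a partner $(x',y')$ drawn from $P$ conditioned on $y'\ne y$. In each of $T$ rounds, the devices together draw $N_f+N_c$ independent pairs. They keep $N_f$ pairs for local computation. Each remaining pair is used only to form one upload
$$\bar x=\varpi x+(1-\varpi)x'+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_d/d). \tag{1}$$
The ratio $\varpi$ is drawn independently from a known law on $[0,1]$ that is symmetric about $1/2$. The BS receives $(\bar x,\varpi,y,y')$. We set $n_f=TN_f$, $n_c=TN_c$, and $n=1+n_f+n_c$.

In [1], the labels are also perturbed, and partners are reused within a batch. Perturbing labels only removes information, so our lower bounds still apply. Reuse can make the mixing invertible (see [6]), and Corollary 2 treats it separately.

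### B. Protocols and Assumptions

A *protocol* outputs any randomized function of the uploads and the local pairs, and it may depend on $f$. This covers every transceiver design over channels whose fading and noise are independent of the data.

A protocol is *plain* if it accesses each local sample $(x,y)$ only through $y$ and the function $w\mapsto f(w;x,y)$. The local gradients of [1] are plain, as are multiple local steps and local Hessians. A plain protocol may process the uploads arbitrarily.

**Assumption 1** (Smooth and strongly convex). $F$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$.

**Assumption 2** (Gradients Lipschitz in the data). Each $f(\cdot;x,y)$ is continuously differentiable, and for all arguments
$$\|\nabla f(w;x,y)-\nabla f(w;x',y')\|\le G\big(\|x-x'\|+\mathbf 1\{y\ne y'\}\big).$$

The *distortion* of an upload is $H=\max\{\sigma,\min(\varpi,1-\varpi)\}$. With $\Pi(h)=\Pr(H\le h)$, define
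$$\Phi(n_f,n_c)=\int_0^1\frac{h\,dh}{m(h)},\qquad m(h)=1+n_f+n_c\Pi(h). \tag{2}$$
The function $m$ is nondecreasing, and $\Phi(n_f,n_c)\ge1/(2n)$.

## III. Lower Bounds on the Optimality Gap

### A. Hard Distributions

Let $D=d-1$, $\lambda=1/500$, and $\mathcal U=[-\frac1{2\sqrt d},\frac1{2\sqrt d}]^D$. Let $\rho$ be the density $\rho(t)=2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. Take two codebooks $\mathcal C_+,\mathcal C_-\subset\mathcal U$ and a finite set $\mathcal J$ of positive integers.

For $\theta\in[-\frac12,\frac12]^{\mathcal J}$, the distribution $P_\theta$ has equiprobable labels $0$ and $1$, and
$$x=(0,v)\ \text{ if }y=0,\qquad x=\Big(\zeta,\sum_{j\in\mathcal J}\lambda^jc_j\Big)\ \text{ if }y=1. \tag{3}$$
Here $v$ is uniform on $\mathcal U$ and $\zeta\sim\rho$. Independently for each $j$, the sign $\epsilon_j=\pm1$ has mean $\theta_j$, and $c_j$ is uniform on $\mathcal C_{\epsilon_j}$. Note that $\|x\|\le1$ and that every pair contains exactly one sample with label $1$.

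An *idealized upload* is generated in the same way as a real one, except that $c_j$ is replaced by an independent uniform point of $\mathcal U$ whenever $\lambda^j\le H$. It therefore carries no information about those signs.

**Lemma 1.** *Let $D\ge3$ and $|\mathcal J|\le n$. There are disjoint finite codebooks with the following properties.*

1. *Some $1$-Lipschitz function $\psi:\mathbb R^d\to[-1,1]$ satisfies $\psi(x)=(\zeta+\sum_j\lambda^j\epsilon_j)/1000$ on all samples with label $1$.*
2. *For every $\theta$, the laws of $n_c$ real uploads and of $n_c$ idealized uploads are within total variation distance $2n^22^{-D/2}$.*

*Proof:* See Appendix A. ∎

### B. Lower Bounds

**Theorem 1** (Lower bounds). *Let $d\ge C_0\ln(2n)$. There are a loss and a family of distributions satisfying Assumptions 1 and 2, with $Q=1$ and $L=\mu$, on which every protocol has worst-case gap*
$$\gtrsim\frac{G^2}{\mu}\,\Phi(n_f,n_c). \tag{4}$$
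*On the same family, every plain protocol has worst-case gap*
$$\gtrsim\frac{G^2}{\mu}\min\{\Phi(n_f,0),\,\Phi(0,n_c)\}. \tag{5}$$

*Proof:* See Appendix B. ∎

The two terms in (5) correspond to FL on the local pairs alone and to CL on the uploads alone.

We next consider two variants of the model. The first drops continuity in the data, which [1] does not assume.

**Corollary 1** (Gap without continuity). *Let $d\ge C_0\ln(2n)$ and $\Pi(0)=0$. Replace the inequality in Assumption 2 by $\|\nabla f(w;x,y)-\nabla f(w;x',y')\|\le2G$. Then, for some loss, every protocol has worst-case gap $\gtrsim G^2/(\mu(1+n_f))$.*

**Corollary 2** (Gap with reused partners). *Suppose that each batch of $N_b$ independent samples yields $N_b$ uploads. Each upload is a convex combination of the batch plus independent noise $\sigma\xi$, with weights that depend only on the labels and on independent randomness. Then Theorem 1 holds with $\Pi(h)=\mathbf 1\{h\ge\sigma/\sqrt{N_b}\}$. In particular, for $d\ge C_0\ln(2n)$, plain protocols have worst-case gap*
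$$\gtrsim\frac{G^2}{\mu}\min\Big\{\frac1{1+n_f},\frac{\sigma^2}{N_b}\Big\}.$$

*Proof:* See Appendix C for both corollaries. ∎

Every Dirichlet ratio has $\Pi(0)=0$, even when $\sigma=0$. Corollary 1 thus shows that, without regularity in the data, mixup uploads cannot improve the worst-case order of FL.

## IV. Order-Optimal Algorithm

For $\ell\ge1$, let $h_\ell=2^{-\ell-1}$, $E_\ell=\{1-\varpi\le h_\ell\}$, and $p_\ell=\Pr(E_\ell)$. By symmetry, $p_\ell\ge\Pi(h_\ell)/2$. Fix $J\ge1$ with $\Pi(h_J)>0$, so that $\sigma\le h_J$. For $\ell\le J$, let $\Lambda_\ell$ be the law of $r=(1-\varpi)/\varpi$ given $E_\ell$. This law is known and is supported on $[0,2^{-\ell}]$.

### A. Chaining the Uploads

For an upload in $E_1$, the BS draws a fresh copy $\xi'$ of $\xi$ and forms $u=\bar x/\varpi+\sigma(1-r)\xi'$. Since $1/\varpi=1+r$ and $(1+r)^2+(1-r)^2=2(1+r^2)$, we may regard $u$ as generated by
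$$u=\tilde x+r\tilde x',\qquad \tilde x=x+\sqrt2\sigma\xi_1,\quad\tilde x'=x'+\sqrt2\sigma\xi_2, \tag{6}$$
with independent copies $\xi_1,\xi_2$ of $\xi$. We call $(\tilde x,y)$ a *noisy sample*.

Given a label $a$, put $y_0=a$. For $i\ge1$, let $(\tilde x_i,y_i)$ be a fresh noisy sample conditioned on $y_i\ne y_{i-1}$, and let $r_i\sim\Lambda_1$ be independent. Define the chain
$$Z^k=\sum_{i=1}^{2k}r_1\cdots r_{i-1}\,\tilde x_i,\qquad Z^0=0,$$
and let $\nu_a$ be the law of its limit $Z^\infty$. Sums of this type are known as perpetuities [12]. The chain is a sampling counterpart of the infinite product in [7], and it accommodates random ratios and the label constraint.

**Lemma 2.** *The chain has the following properties.*

1. *$\mathbb E\|Z^k-Z^{k-1}\|^2\lesssim16^{-k}$ for $k\ge1$.*
2. *The BS can sample $(Z^1,\dots,Z^k)$ by $k$ searches through unread uploads. Each upload read ends the current search with probability at least $p_1/10$.*
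3. *Take an upload in $E_1$, an independent $s\sim\Lambda_1$, and a fresh $Z'\sim\nu_{y'}$. Then $u+rsZ'=\tilde x+rZ''$, where $Z''\sim\nu_y$ conditionally on $(\tilde x,y,\varpi)$.*

*Proof:* See Appendix D. ∎

The BS cannot sample the partner $\tilde x'$. Part 3 replaces that partner by a chain, which the BS can sample to any depth by part 2.

### B. Gradient Estimation

Fix $w$ and a reference label $y^\circ$. Write $g(x,y)=\nabla f(w;x,y)$ and $g_0=g(0,y^\circ)$.

Read one upload. If it is not in $E_1$, set $Y^k=0$ for all $k$. Otherwise, independently draw $s\sim\Lambda_1$, ratios $s_\ell\sim\Lambda_\ell$ for $\ell\le J$, a chain $Z$ started at $y$, and a chain $Z'$ started at $y'$. With $U^k=u+rsZ'^k$, define
$$Y^k=\sum_{\ell=1}^J\frac{\mathbf 1_{E_\ell}}{p_\ell}\,(A_\ell^k-B_\ell^k), \tag{7}$$
where
$$A_\ell^k=\begin{cases}g(U^k+s_{\ell+1}Z^k,y),&\ell<J,\\ g(u,y),&\ell=J,\end{cases}\qquad
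B_\ell^k=\begin{cases}g_0,&\ell=1,\\ g(U^k+s_{\ell-1}Z^k,y),&\ell>1.\end{cases}$$

Set $Y^{-1}=0$ and $\gamma=1/84$. One *call* of the estimator selects depth $k\ge0$ with probability $\gamma2^{-k-1}$ and returns
$$\hat Y=2^{k+1}(Y^k-Y^{k-1})/\gamma .$$
With the remaining probability $1-\gamma$, it reads nothing and returns $\hat Y=0$.

**Lemma 3.** *Let $V=\sum_{\ell\le J}4^{-\ell}/p_\ell$ and $\bar g=\mathbb E[g(u,y)\mid E_J]$. Under Assumption 2,*
$$\mathbb E\hat Y=\bar g-g_0,\qquad\mathbb E\|\hat Y\|^2\lesssim G^2V .$$
*The number $M$ of uploads read by a call does not depend on $w$. It satisfies $\mathbb EM\le1/4$ and $\mathbb EM^2\lesssim1/p_1$.*

*Proof:* See Appendix E. ∎

The devices estimate the remaining bias $\nabla F(w)-\bar g$. For each local pair, a device adds noise as in (6), draws $s_J\sim\Lambda_J$, and computes
$$g(x,y)-g(\tilde x+s_J\tilde x',y). \tag{8}$$
This is a difference correction of the kind used in prediction-powered inference [13]. It is not plain, because it evaluates the loss at a modified sample. As in [1], the BS needs only the average of the local reports.

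### C. Algorithm, Convergence and Complexity

**Algorithm 1** (SemiFL with chained uploads)

1. Let $J$ be the largest positive integer $\ell\le\log_2(2n)$ with $n_c\Pi(h_\ell)\ge1+n_f$, or $0$ if there is none. Let $S=\lfloor T/3\rfloor$, and let $w_{\rm init}$ minimize $f(\cdot;0,y^\circ)$.
2. Store the uploads of the first $S$ rounds.
3. Starting from $w_{\rm init}$, take one step $w\leftarrow w-\eta\hat g$ in each of the next $2S$ rounds.
   - If $J\ge1$, then $\hat g$ is $g_0$, plus the average of $N_c$ calls, plus the average of (8) over the local pairs. The last term is omitted if $N_f=0$.
   - If $J=0$, then $\hat g$ is the average gradient of the local anchors, or $g_0$ if $N_f=0$.
4. Use $\eta=1/(4L)$ for the first $S$ steps. Index the last $S$ steps by $t=0,\dots,S-1$, and use $\eta_t=4/(\mu(t+16\kappa))$ at iterate $w_t$.
5. Output the average of $w_0,\dots,w_{S-1}$ with weights proportional to $t+16\kappa-1$. If the stored uploads run out, output $w_{\rm init}$ instead.

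**Theorem 2** (Optimality gap of Algorithm 1). *Suppose that Assumptions 1 and 2 hold, the links are error-free, and $T\ge C_0\kappa\ln(2n)$. For all $d$ and $Q$, Algorithm 1 has gap*
$$\lesssim\frac{G^2}{\mu}\,\Phi(n_f,n_c).$$
*Running it without the uploads or without the local pairs, whichever has the smaller $\Phi$, gives a plain protocol that attains (5) up to a universal constant.*

*Proof:* See Appendix F. ∎

Hence, under the conditions of both theorems, (4) and (5) are the minimax gaps of the two protocol classes up to universal constants. Each local pair costs two gradient evaluations, and each call at the BS costs $O(\log(2n))$.

## V. Results for Dirichlet Mixing

A symmetric Dirichlet ratio has the law $\mathrm{Beta}(\alpha,\alpha)$.

**Corollary 3** (Gap under Dirichlet mixing). *Let $\varpi\sim\mathrm{Beta}(\alpha,\alpha)$, $\sigma\le1$, and $m_0=1+n_f\le n_c$. Up to constants depending only on $\alpha$,*
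$$\Phi(n_f,n_c)\asymp\frac{\sigma^2}{m_0}+\begin{cases}1/n_c,&\alpha<2,\\ \big(1+\ln(n_c/m_0)\big)/n_c,&\alpha=2,\\ m_0^{2/\alpha-1}\,n_c^{-2/\alpha},&\alpha>2.\end{cases}$$

*Proof:* See Appendix G. ∎

The following remarks assume the conditions of Theorems 1 and 2 and omit the factor $G^2/\mu$.

**Remark 1** (Mixing versus noise). For $\sigma=0$ and $\alpha<2$, the uploads alone give the clean-data rate $1/n_c$. By comparison, training only on uploads with $H\le h$ gives the bias–variance bound $h^2+1/(n_ch^\alpha)$, whose minimum is of order $n_c^{-2/(2+\alpha)}$. Noise is more costly, since it leaves CL with a worst-case gap of order at least $\sigma^2$. The ordering in [1, Theorem 2], where CL has the smallest bound, therefore does not extend to noisy uploads once $n_f\gg\sigma^{-2}$.

**Remark 2** (Relation between SemiFL, FL, and CL). Plain protocols attain the minimum of the FL and CL rates. No protocol beats their product, because $m(h)\le(1+n_f)(1+n_c\Pi(h))$. Algorithm 1 attains the product when $\alpha<2$, $\sigma\le1$, and $n_c\sigma^2\ge1+n_f$.

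For example, take $\alpha=1$, $\sigma^2=1/n_f$, and $n_c=n_f^2$. The best plain protocol has gap $\asymp1/n_f$, whereas Algorithm 1 has gap $\lesssim1/n_f^2$. A gain in order requires $n_c\gg n_f$, that is, devices that can upload many more samples than they can process.

## VI. Conclusion

We determined the minimax optimality gap of SemiFL with mixup uploads up to universal constants, under the conditions of Theorems 1 and 2. With plain local gradients, the hybrid scheme is no better in order than its better component. Chained uploads and local gradient differences attain the rate (2). Our upper bound does not cover noisy labels, reused partners, or aggregation errors, and we make no formal privacy claim. The minimax gap in fixed data dimension remains open.

## Appendix A: Proof of Lemma 1

Draw each codebook as $4^D$ independent uniform points of $\mathcal U$.

*Separation.* A ball of radius $R$ in $\mathbb R^D$ has volume at most $(2\pi eR^2/D)^{D/2}$. The cube $\mathcal U$ has volume $d^{-D/2}$, and $d\le2D$. Hence the probability that some two of the $2\cdot4^D$ points are within distance $1/200$ is at most
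$$2\cdot16^D\big(\sqrt{4\pi e}/200\big)^D\le2^{1-D}\le1/4 .$$

*Covering.* Let $\omega\in\{\varpi,1-\varpi\}$ be the weight of the sample with label $1$. For $j$ with $\lambda^j\le H$, consider the channel
$$c\mapsto\omega\lambda^jc+(1-\omega)v+\sigma\xi$$
on the last $D$ coordinates. Let $\delta_{j,\pm}(\omega)$ be the total variation distance between its outputs when $c$ is uniform on $\mathcal C_\pm$ and when $c$ is uniform on $\mathcal U$.

Either $1-\omega\ge\lambda^j$ or $\sigma\ge\lambda^j$. Keep only the corresponding noise term, which cannot decrease the distance, and let $q(z|c)$ be the resulting channel density. Integrating coordinate by coordinate gives, in the two cases,
$$\int\sup_{c\in\mathcal U}q(z|c)\,dz=\Big(1+\frac{\omega\lambda^j}{1-\omega}\Big)^D\quad\text{or}\quad\Big(1+\frac{\omega\lambda^j}{\sigma\sqrt{2\pi}}\Big)^D .$$
In each case the value is at most $2^D$.

Let $\bar q$ and $q_\pm$ be the averages of $q(\cdot|c)$ over $\mathcal U$ and over $\mathcal C_\pm$. By independence of the codewords,
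$$\mathbb E\int\frac{(q_\pm-\bar q)^2}{\bar q}\le4^{-D}\int\frac{\mathbb E_c\,q(z|c)^2}{\bar q(z)}\,dz\le4^{-D}\int\sup_cq(z|c)\,dz\le2^{-D}.$$
The Cauchy–Schwarz inequality then gives $\mathbb E\delta_{j,\pm}(\omega)\le2^{-D/2}/2$. Put
$$\delta=\mathbb E_\omega\sum_{j\in\mathcal J:\,\lambda^j\le H}\big(\delta_{j,+}(\omega)+\delta_{j,-}(\omega)\big).$$
By Markov's inequality, $\delta\le2n2^{-D/2}$ with probability at least $1/2$. We can therefore fix codebooks that satisfy this bound and are $1/200$-separated.

*Part 2.* Condition on $\varpi$, the labels, and the signs. Replace the codewords with $\lambda^j\le H$ one at a time. All other summands are independent of $c_j$, $v$, and $\xi$, so each replacement changes the law of the upload by at most $\delta_{j,\epsilon_j}(\omega)$. One real upload is thus within $\delta$ of an idealized one, and $n_c$ independent uploads are within $n\delta$.

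*Part 1.* The cube has diameter at most $1$. If two strings of codewords first differ at index $j$, their sums $\sum_i\lambda^ic_i$ are at distance at least
$$\lambda^j(1/200-1/499)\ge\lambda^j/400 .$$
Their values $\sum_i\lambda^i\epsilon_i$ differ by at most $2\lambda^j/(1-\lambda)$. Thus $\phi(\sum_i\lambda^ic_i)=\sum_i\lambda^i\epsilon_i$ is well defined and $802$-Lipschitz.

A real Lipschitz function on a subset of $\mathbb R^D$ extends to $\mathbb R^D$ with the same constant [14]. Let $\psi(x)$ be $(x_1+\phi(x_2,\dots,x_d))/1000$, clipped to $[-1,1]$. This function has the required properties. ∎

## Appendix B: Proof of Theorem 1

Apply Lemma 1 with $\mathcal J=\{1,\dots,n\}$, and set
$$f(w;x,y)=\tfrac\mu2w^2-Gwy\,\psi(x). \tag{9}$$
Assumptions 1 and 2 hold with $L=\mu$. Under $P_\theta$, we have $w^*=G\tau/(2000\mu)$, where $\tau=\sum_j\lambda^j\theta_j$. With $\hat\tau=2000\mu\hat w/G$, the gap is a universal multiple of $(G^2/\mu)\,\mathbb E(\hat\tau-\tau)^2$.

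Clipping $\hat\tau$ to $[-1,1]$ does not increase its error and bounds the squared error by $4$. Passing to idealized uploads then changes $\mathbb E(\hat\tau-\tau)^2$ by at most $8n^22^{-D/2}$. The bounds proved below are $\gtrsim1/n$, so this change is at most half of them when $d\ge C_0\ln(2n)$. We may therefore work with idealized uploads.

Give the $\theta_j$ independent priors $\rho$, for which $\int\rho'^2/\rho=4\pi^2$. The van Trees inequality [15] states that, for every fixed vector $\beta\neq0$,
$$\mathbb E(\hat\tau-\tau)^2\ge\frac{\big(\sum_j\beta_j\lambda^j\big)^2}{\mathbb E[\beta^{\rm T}I(\theta)\beta]+4\pi^2\|\beta\|^2}, \tag{10}$$
where $I(\theta)$ is the Fisher information matrix of all observations. Its regularity conditions hold because the likelihood is polynomial in $\theta$, its support does not depend on $\theta$, and $\rho(\pm\frac12)=0$.

A sign with mean $\theta_j$ has information $1/(1-\theta_j^2)\le4/3$. An idealized upload is a randomized function of $\varpi$, the labels, and the signs with $\lambda^j>H$. Its information matrix is thus at most $\frac43\,\mathrm{diag}(\Pi(\lambda^j))$. Similarly, the information matrix of a local pair is at most $\frac43$ times the identity.

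*General protocols.* Choose $\beta_j=\lambda^j/m(\lambda^j)$, and let $R=\sum_j\lambda^{2j}/m(\lambda^j)$. The numerator of (10) is $R^2$, and its denominator is at most $4\pi^2R$. Hence $\mathbb E(\hat\tau-\tau)^2\ge R/(4\pi^2)$.

Splitting (2) at the points $\lambda^j$ gives
$$\Phi(n_f,n_c)\le\frac R{2\lambda^2}+\frac{\lambda^{2n}}2\le\frac R{\lambda^2}, \tag{11}$$
where we used $\lambda^{2n}\le\lambda^2/n\le R$. This proves (4).

*Plain protocols.* By (9), a local pair now reveals only its labels and the number $\zeta+\sum_j\lambda^j\epsilon_j$. Fix $j$, and let $q_\pm$ be the density of this number given $\epsilon_j=\pm1$. Its unconditional density is at least $(q_++q_-)/4$ and has derivative $(q_+-q_-)/2$ in $\theta_j$. The information matrix $\tilde I$ of one local pair therefore satisfies
$$\tilde I_{jj}\le\int\frac{(q_+-q_-)^2}{q_++q_-}\le2\int(\sqrt{q_+}-\sqrt{q_-})^2\le2(2\lambda^j)^2\int\big((\sqrt\rho)'\big)^2=8\pi^2\lambda^{2j}.$$
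The third inequality holds because $q_\pm$ arise from $\rho(\cdot\mp\lambda^j)$ by adding the same independent noise, which cannot increase the Hellinger distance.

Since $\tilde I$ is positive semidefinite, $\beta^{\rm T}\tilde I\beta\le8\pi^2(\sum_j|\beta_j|\lambda^j)^2$. Choose $\beta_j=\lambda^j/(1+n_c\Pi(\lambda^j))$, and let $R_0=\sum_j\beta_j\lambda^j$. Then (10) gives
$$\mathbb E(\hat\tau-\tau)^2\ge\frac{R_0^2}{4\pi^2R_0+8\pi^2n_fR_0^2}\gtrsim\min\Big\{R_0,\frac1{1+n_f}\Big\}.$$
The argument for (11) gives $R_0\ge\lambda^2\Phi(0,n_c)$. Since $\Phi(n_f,0)=1/(2(1+n_f))$, this proves (5). ∎

## Appendix C: Proofs of Corollaries 1 and 2

*Corollary 1.* Since $\Pi(h)\to\Pi(0)=0$ as $h\downarrow0$, some $j\ge1$ has $n_c\Pi(\lambda^j)\le1$. Apply Lemma 1 with $\mathcal J=\{j\}$. In (9), replace $\psi$ by a continuous $[-1,1]$-valued function that equals $\epsilon_j$ on samples with label $1$. Such a function exists because the codebooks are finite and disjoint.

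Any two sample gradients now differ by at most $2G$, and $w^*=G\theta_j/(2\mu)$. With idealized uploads, the total information about $\theta_j$ is at most $\frac43(n_f+1)$. The van Trees inequality bounds the mean squared error for $\theta_j$ below by $1/(\frac43(n_f+1)+4\pi^2)$. We return to real uploads as in Appendix B. ∎

*Corollary 2.* Stack the features of a batch as the rows of $X$. The uploads are the rows of $WX+\sigma\Xi$, where $W$ is row-stochastic and $\Xi$ has independent rows distributed as $\xi$. The squared entries of $W$ sum to at most $N_b$, so $WW^{\rm T}\preceq N_bI$.

The uploads can therefore be simulated from the labels and from $X+\sigma\Xi/\sqrt{N_b}$. To do so, multiply by $W$ and add Gaussian noise with covariance $\sigma^2(I-WW^{\rm T}/N_b)/d$ independently to each column.

In the family (3), the anchor and the partner both have marginal law $P_\theta$. A labeled row of $X+\sigma\Xi/\sqrt{N_b}$ is thus provided by an upload (1) with $\varpi$ uniform on $\{0,1\}$ and noise level $\sigma/\sqrt{N_b}$. Theorem 1 applies to this mechanism, for which $\Pi$ is as stated and $\Phi(0,n_c)\ge\frac12\min\{1,\sigma^2/N_b\}$. ∎

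## Appendix D: Proof of Lemma 2

Group the terms of the chain in twos:
$$Z^i-Z^{i-1}=r_1\cdots r_{2i-2}\,\big(\tilde x_{2i-1}+r_{2i-1}\tilde x_{2i}\big). \tag{12}$$
Every ratio is at most $1/2$, and $\mathbb E[\|\tilde x\|^2\mid y]\le1+2\sigma^2\le2$. This gives part 1 and the convergence of the chain.

For part 2, the BS reads uploads until one lies in $E_1$ and has an anchor label different from $y_{2i-2}$. Each upload qualifies with probability at least $p_1/10$. By (6), the accepted triple $(u,r,y')$ has exactly the conditional law of
$$\big(\tilde x_{2i-1}+r_{2i-1}\tilde x_{2i},\ r_{2i-1},\ y_{2i}\big).$$
The BS draws the even-indexed ratios itself.

For part 3, we have $u+rsZ'=\tilde x+r(\tilde x'+sZ')$. The partner $(\tilde x',y')$ is a noisy sample conditioned on $y'\ne y$, and $Z'$ continues from $y'$. Hence $Z''=\tilde x'+sZ'$ is the limit of a chain started at $y$. ∎

## Appendix E: Proof of Lemma 3

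For the analysis, extend both chains to infinite depth using further independent uploads.

*Increments.* We have $Y^0=\mathbf 1_{E_1}(g(u,y)-g_0)/p_1$, so $\mathbb E\|Y^0\|^2\lesssim G^2/p_1\le4G^2V$.

On $E_\ell$, we have $rs\le2^{-\ell-1}$. Also $s_{\ell+1}\le2^{-\ell-1}$ and $s_{\ell-1}\le2^{-\ell+1}$. For $k\ge1$, Assumption 2 therefore gives
$$\|Y^k-Y^{k-1}\|\le3G\,\Gamma\big(\|Z^k-Z^{k-1}\|+\|Z'^k-Z'^{k-1}\|\big),\qquad\Gamma=\sum_{\ell\le J}\frac{2^{-\ell}\mathbf 1_{E_\ell}}{p_\ell}.$$
The events $E_\ell$ are nested, so
$$\mathbb E\Gamma^2=\sum_{\ell,\ell'\le J}\frac{2^{-\ell-\ell'}}{p_{\min(\ell,\ell')}}\le3V .$$
The variable $\Gamma$ depends only on the ratio of the first upload. Conditioning on that upload and using Lemma 2, we obtain
$$\mathbb E\|Y^k-Y^{k-1}\|^2\lesssim G^2V\,16^{-k}.$$
Consequently $Y^k\to Y^\infty$ in mean square, $\mathbb E\hat Y=\mathbb EY^\infty$, and
$$\mathbb E\|\hat Y\|^2=\gamma^{-1}\sum_{k\ge0}2^{k+1}\,\mathbb E\|Y^k-Y^{k-1}\|^2\lesssim G^2V .$$

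*Mean.* By Lemma 2, $U^\infty=\tilde x+rZ''$. Given $(\tilde x,y,\varpi)$, the vectors $Z''$ and $Z^\infty$ are independent with the same law $\nu_y$. Given $E_\ell$, the ratio $r$ has law $\Lambda_\ell$ and is independent of $(\tilde x,y,Z'',Z^\infty)$. For $\ell<J$, exchanging $Z''$ and $Z^\infty$ yields
$$\begin{aligned}\mathbb E[A_\ell^\infty\mid E_\ell]&=\mathbb E\,g(\tilde x+s_\ell Z''+s_{\ell+1}Z^\infty,y)\\&=\mathbb E\,g(\tilde x+s_{\ell+1}Z''+s_\ell Z^\infty,y)=\mathbb E[B_{\ell+1}^\infty\mid E_{\ell+1}].\end{aligned}$$
The expectation of (7) at $k=\infty$ thus telescopes to $\bar g-g_0$.

*Cost.* A call of depth $k$ reads one upload and, with probability $p_1$, performs $2k$ searches. Each search length has mean at most $10/p_1$ and second moment at most $200/p_1^2$. Hence
$$\mathbb EM\le\gamma\sum_{k\ge0}2^{-k-1}(1+20k)=21\gamma=\tfrac14,\qquad\mathbb EM^2\lesssim1+p_1\sum_{k\ge0}2^{-k}\frac{k^2}{p_1^2}\lesssim\frac1{p_1}.$$
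No reading decision involves $w$. ∎

## Appendix F: Proof of Theorem 2

*Initialization.* The gradient of $f(\cdot;0,y^\circ)-F$ has norm at most $2G$. Thus $f(\cdot;0,y^\circ)$ is coercive and $w_{\rm init}$ exists. Moreover, $\|\nabla F(w_{\rm init})\|\le2G$. Hence $\|w_{\rm init}-w^*\|\le2G/\mu$, and $w_{\rm init}$ has gap at most $2G^2/\mu$.

*Gradient error.* First suppose that the store of uploads is unlimited, so that every call reads fresh independent uploads. Let $b^2$ and $\Sigma$ bound the conditional squared bias and the conditional variance of $\hat g$.

For $J\ge1$, the report (8) has mean $\nabla F(w)-\bar g$. Its norm is at most $G(\sqrt2\sigma\|\xi_1\|+2^{-J}\|\tilde x'\|)$. Since $\sigma\le h_J$, its second moment is $\lesssim G^24^{-J}$. Lemma 3 gives the following.

- If $N_f\ge1$, then $b=0$ and $\Sigma\lesssim G^2(V/N_c+4^{-J}/N_f)$.
- If $N_f=0$, then $b^2\lesssim G^24^{-J}$ and $\Sigma\lesssim G^2V/N_c$.

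For $J=0$, the same bounds hold with the terms in $V$ deleted, because $\|g(x,y)-g_0\|\le2G$. With this convention, in all cases
$$\frac\Sigma S+b^2\lesssim G^2\Big(\frac V{n_c}+\frac{4^{-J}}{1+n_f}\Big). \tag{13}$$

*Descent.* We use a standard two-phase argument; see [16]. Write $a_t=\mathbb E\|w_t-w^*\|^2$, and let $\Delta_t$ be the gap of $w_t$. Expand the square, and use strong convexity, Young's inequality, and $\|\nabla F\|^2\le2L(F-F(w^*))$. For $\eta\le1/(4L)$, this gives
$$a_{t+1}\le(1-\mu\eta/2)\,a_t-\eta\Delta_t+\eta^2\Sigma+3\eta b^2/\mu. \tag{14}$$
After the $S$ constant steps,
$$a_0\le\frac{4G^2}{\mu^2}e^{-S/(8\kappa)}+\frac{\Sigma}{2L\mu}+\frac{6b^2}{\mu^2}.$$
In the second phase, with $t_0=16\kappa$, inequality (14) becomes
$$\Delta_t\le\frac\mu4\big[(t+t_0-2)a_t-(t+t_0)a_{t+1}\big]+\frac{4\Sigma}{\mu(t+t_0)}+\frac{3b^2}\mu .$$

Multiply by $t+t_0-1$ and sum over $t$. The terms in $a_t$ telescope, and the weights sum to at least $S^2/2$. The condition on $T$ ensures that $S\ge t_0$ and $e^{-S/(8\kappa)}\le1/(2n)$. By convexity, the gap of the weighted average is at most
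$$\frac{\mu t_0^2}{2S^2}a_0+\frac{8\Sigma}{\mu S}+\frac{3b^2}\mu\le\frac{G^2}{\mu n}+\frac{12\Sigma}{\mu S}+\frac{6b^2}\mu. \tag{15}$$

*Finite store.* For $J\ge1$, the store holds $SN_c$ uploads. The $2SN_c$ calls have independent costs whose sum has mean at most $SN_c/2$. By Lemma 3 and Chebyshev's inequality, the store runs out with probability $\lesssim1/(n_cp_1)\le4V/n_c$. Outside this event, the algorithm agrees with its unlimited version. The fallback therefore adds $\lesssim G^2V/(\mu n_c)$ to (15).

*Comparison with $\Phi=\Phi(n_f,n_c)$.* For $\ell\le J$, the choice of $J$ gives $n_cp_\ell\ge n_c\Pi(h_\ell)/2\ge m(h_\ell)/4$. Hence
$$\frac V{n_c}\le16\sum_{\ell\le J}\frac{h_\ell^2}{m(h_\ell)}\lesssim\sum_{\ell\le J}\int_{h_{\ell+1}}^{h_\ell}\frac{h\,dh}{m(h)}\le\Phi .$$
If $J=\lfloor\log_2(2n)\rfloor$, then $4^{-J}\le1/n\le2\Phi$. Otherwise $m(h_{J+1})<2(1+n_f)$, so $\Phi\ge h_{J+1}^2/(4(1+n_f))$. In both cases, $4^{-J}/(1+n_f)\lesssim\Phi$.

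Substituting these bounds into (13) and (15) proves the first claim. The second follows by applying the first with $n_c=0$ or with $n_f=0$, since neither run uses (8). ∎

## Appendix G: Proof of Corollary 3

Constants here depend on $\alpha$. On $[0,1]$, we have $\Pi(h)\asymp h^\alpha\mathbf 1\{h\ge\sigma\}$. Let
$$K=\int_0^1\frac{h\,dh}{m_0+n_ch^\alpha}.$$
Splitting (2) at $\sigma$ gives $\Phi\lesssim\sigma^2/m_0+K$. Conversely, $\Phi\ge\sigma^2/(2m_0)$ and $\Phi\gtrsim K$. With $h_*=(m_0/n_c)^{1/\alpha}\le1$,
$$K\asymp\frac{h_*^2}{m_0}+\frac1{n_c}\int_{h_*}^1h^{1-\alpha}\,dh .$$
Evaluating the integral gives the three cases. ∎
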